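# Gaussian Process Optimization with Audited Sketching: Scalable and Bayesian No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BKB algorithm of Calandriello et al. (2019) replaces a Gaussian process (GP) posterior by a sketch whose variances are provably accurate. We ask whether the resulting error bars are correctly *centered* when the function is drawn from the prior, and show that they are not. The learner's own choices can displace the sketched mean by about $\sqrt{\gamma_T}$ standard deviations, where $\gamma_T$ is the maximal information gain. With at most two arms per step, BKB can have Bayesian regret $\widetilde\Omega(\gamma_T\sqrt T)$ under every exploration schedule. Under the Bayesian schedule its regret can be linear, even for polylogarithmic $\gamma_T$.

We then remove this loss. Our algorithm occasionally *audits* its sketch and inserts the worst approximated arm in the dictionary, whether or not that arm was pulled. For every kernel and adaptively chosen sets of $A$ arms, it keeps $\widetilde O(\gamma_T)$ inducing points and runs in time $\widetilde O(TA\gamma_T^2+\gamma_T^5)$. It attains the standard $O(\sqrt{T\gamma_T\log(AT)})$ Bayesian regret bound of exact GP-UCB, with a leading constant arbitrarily close to the exact one.

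**Keywords:** *sparse Gaussian processes; Bayesian regret; sketching; contextual bandits; adaptive data collection*

## 1 Introduction

In GP optimization a learner repeatedly selects an arm, observes a noisy value of an unknown function $f$, and competes with the best available arm. GP-UCB selects the arm with the largest posterior mean plus $\beta$ posterior standard deviations. For a fixed $f$ of bounded norm, the standard analysis takes $\beta\approx\sqrt{\gamma_T}$ and gives regret $\widetilde O(\gamma_T\sqrt T)$ (Chowdhury and Gopalan, 2017). For $f$ drawn from the prior, a logarithmic $\beta$ suffices and the regret is $\widetilde O(\sqrt{T\gamma_T})$, also with changing arm sets (Srinivas et al., 2010; Krause and Ong, 2011). The second rate is better because a posterior stays calibrated however its data were selected.

Exact GP-UCB takes $O(AT^3)$ time. BKB reduces this cost using a small dictionary of inducing points. It preserves all posterior variances up to a constant factor and recovers the first rate. Its authors also plot the sketched error bars for a function drawn from the prior, using uniformly sampled inputs. However, the sketch is not the posterior, and it need not stay calibrated once it selects its own data. This leads to our question: *does a sketch with the right variance keep the Bayesian rate, and if not, can another sketch of the same size do so?* The closest earlier results are the following.

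**Sparse optimization algorithms:** BBKB (Calandriello et al., 2020), sparse Thompson sampling (Vakili et al., 2021) and EK-UCB (Zenati et al., 2022) have frequentist guarantees of the first type. With changing arm sets, BBKB takes $\widetilde O(TA\gamma_T^2+T\gamma_T^3)$ time and EK-UCB takes $\widetilde O(TA\gamma_T^2)$.

**Non-adaptive designs:** Vakili et al. (2022) prove narrow confidence intervals for sparse GPs when the design and dictionary are independent of the noise. Batched elimination then gives frequentist regret $\widetilde O(\sqrt{T\gamma_T})$ on a fixed arm set.

**Variational inference:** Burt et al. (2019) bound the divergence between sparse and exact posteriors in regression, and Ohn (2026) treats online prediction under a random design. Xun (2026) shows that, for given data, the mean can require as many inducing points as observations. These results do not cover data selected by the sketch.

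**Repeated arms:** Calandriello et al. (2022) make the exact posterior cheap by pulling a few arms many times. This requires the arms to remain available, so our focus is on changing arm sets.

### 1.1 Contributions

We first show that accurate variances are not enough (Theorem 3). On a deterministic sequence of arm sets, BKB loses a factor $\sqrt{\gamma_T}$, up to logarithms, for every monotone acquisition function. The same holds if inducing points are never discarded.

We then introduce *audited BKB*, which follows both the exact mean and the exact variance using $\widetilde O(\gamma_T)$ inducing points (Theorem 1). It has the Bayesian regret bound of GP-UCB (Theorem 2). To our knowledge, this is the first such guarantee for a sparse method with general kernels and changing arm sets. Up to logarithms, its runtime bound never exceeds that of BBKB, and equals that of EK-UCB when $\gamma_T^3\le TA$.

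## 2 Background

**Notation.** We write $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$, and $\|\mathbf M\|$ for the spectral norm. Runtime counts arithmetic operations and kernel evaluations.

**Bayesian optimization with changing arms.** Let $\mathcal X$ be finite, let $k(x,x)\le1$, and let $f\sim\mathrm{GP}(0,k)$. Equivalently, $f(x)=\langle w_\star,\phi(x)\rangle$, where $\phi$ is a feature map of $k$ and $w_\star\sim\mathcal N(0,\mathbf I)$.

At step $t\le T$ the environment offers a set $\mathcal A_t\subseteq\mathcal X$ of at most $A$ arms. The learner pulls $x_t\in\mathcal A_t$ and sees $y_t=f(x_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$. The environment may use all past arms, rewards and coin flips, but has no other access to $f$. We assume $T\ge2$. The Bayesian regret is
$$\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}f(x)-f(x_t)\Big).$$

### Gaussian process optimization and BKB

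Let $\boldsymbol\Phi_t$ have rows $\phi_s=\phi(x_s)$ for $s\le t$. The posterior of $w_\star$ is $\mathcal N(\widehat w_t,\mathbf A_t^{-1})$, where
$$\mathbf A_t=\mathbf I+\boldsymbol\Phi_t^\top\boldsymbol\Phi_t,\qquad \widehat w_t=\mathbf A_t^{-1}\boldsymbol\Phi_t^\top\mathbf y_t .$$
Thus $\mu_t(x)=\langle\widehat w_t,\phi(x)\rangle$ and $\sigma_t(x)=\|\phi(x)\|_{\mathbf A_t^{-1}}$. The information gain $\gamma_T$ is the maximum of $\frac12\log\det\mathbf A_T$ over sequences in $\mathcal X$. We assume that a bound $\Gamma\ge\max\{1,2\gamma_T\}$ is known.

GP-UCB maximizes $\mu_{t-1}+\beta_0\sigma_{t-1}$, with $\beta_0=\sqrt{2\log(AT)}$. The standard argument, recalled in Appendix D, gives
$$\mathrm{BR}_T\le\sqrt{2T\Gamma\log_2(AT)}+1.\tag{1}$$

Given a dictionary $\mathcal S_t\subseteq\mathcal X$, let $\mathbf P_t$ be the orthogonal projection on the span of $\phi(\mathcal S_t)$, and set
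$$\widetilde{\mathbf A}_t=\mathbf I+\mathbf P_t\boldsymbol\Phi_t^\top\boldsymbol\Phi_t\mathbf P_t,\qquad \widetilde w_t=\widetilde{\mathbf A}_t^{-1}\mathbf P_t\boldsymbol\Phi_t^\top\mathbf y_t .$$
BKB uses $\widetilde\mu_t(x)=\langle\widetilde w_t,\phi(x)\rangle$ and $\widetilde\sigma_t(x)=\|\phi(x)\|_{\widetilde{\mathbf A}_t^{-1}}$. It starts from $\mathcal S_1=\{x_1\}$. It then forms $\mathcal S_t$ by keeping each $x_s$, $s\le t$, independently with probability $\min\{1,\bar q\,\widetilde\sigma^2_{t-1}(x_s)\}$. In the *add-only* variant, only $x_t$ is sampled at step $t$ and nothing is removed.

## 3 Audited Kernel Bandits

### 3.1 The algorithm

We keep BKB's formula for the variance and change the mean. The algorithm stores a *reference vector* $w\approx\widehat w_t$. This vector is a combination of all past arms, so it is too expensive to evaluate at every step. Ordinary steps use its interpolant $\mathbf Pw$ on the dictionary.

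Fix $0<\varepsilon\le1/10$ and let
$$L=\log(10T^4),\quad q=\frac{40L}{\varepsilon^2},\quad D=\sqrt{2\Gamma L},\quad \zeta=\frac{\varepsilon}{32LD},\quad Q=\frac{3L}{\zeta^2}.$$
Let $I_t=\{t-2^j+1,\dots,t\}$, where $2^j$ is the largest power of two dividing $t$.

> **Algorithm 1 (Audited BKB).** Start with $\mathcal S_0=\emptyset$, $w=0$ and $\tau=0$. At step $t$:
>
> 1. **Residuals.** Let $r_t(x)=(\mathbf I-\mathbf P_{t-1})\phi(x)$, and let $u_t$ maximize $\|r_t(x)\|$ over $\mathcal A_t$. Set $p_t=\min\{1,q\|r_t(u_t)\|^2\}$.
> 2. **Selection.** Set $\bar\mu_{t-1}(x)=\langle\mathbf P_{t-1}w,\phi(x)\rangle$ if $p_t<1$, and $\bar\mu_{t-1}(x)=\langle w,\phi(x)\rangle$ if $p_t=1$. Pull a maximizer $x_t$ of $\bar\mu_{t-1}+\beta\widetilde\sigma_{t-1}$. Record $v_t=\widetilde\sigma_{t-1}^2(x_t)$.
> 3. **Audit.** Draw $c_t\sim\mathrm{Bernoulli}(p_t)$. If $c_t=0$, keep the dictionary. If $c_t=1$, evaluate $w$ on $\mathcal A_t$, find a maximizer $z_t$ of $|\langle w,r_t(x)\rangle|$, and set $\mathcal S_t=\mathcal S_{t-1}\cup\{x_t,u_t,z_t\}$.
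> 4. **Anchors.** For each $s\in I_t$, set $a_s=\widetilde\mu_t(x_s)$. Independently redraw $\omega_s$, equal to $1/\pi_s$ with probability $\pi_s=\min\{1,Qv_s\}$ and to $0$ otherwise.
> 5. **Refresh.** If $\sum_{\tau<s\le t}v_s>1/q$, set $\tau=t$ and recompute $w$ by (2).

**Computing the reference vector.** Let $b=\sum_{s\le t}(y_s-a_s)\phi_s$. A refresh starts from $w=\widetilde w_t$ and repeats $\lceil\log(9D/\varepsilon)\rceil$ times
$$w\leftarrow w+\widetilde{\mathbf A}_t^{-1}\Big(b-w+\sum_{s\le t}\omega_s\big(a_s-\langle w,\phi_s\rangle\big)\phi_s\Big).\tag{2}$$
If every $\omega_s$ were one, this would be a preconditioned iteration converging to $\widehat w_t$. Only the deviations from the anchors $a_s$ are subsampled.

**Choosing the inducing points.** Each arm inserted by an audit has its own role. The arm $x_t$ keeps the variance accurate, $z_t$ corrects the mean, and $u_t$ makes later audits rarer.

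Several ingredients are borrowed. Online residual sampling is due to Bhaskara et al. (2019), and Lemma 5 is an online analogue of the spectral bound of Epperly (2026) for randomly pivoted Cholesky. Inserting the point of largest error is greedy interpolation (Schaback and Wendland, 2000), and Rasmussen and Quiñonero-Candela (2005) add test points to a sparse model. Iteration (2) combines Nyström preconditioning (Rudi et al., 2017) with control variates (Johnson and Zhang, 2013). Dyadic resampling against adaptive inputs follows Braverman et al. (2021), and the refresh rule follows Calandriello et al. (2020).

### 3.2 Complexity analysis

An ordinary step is dominated by the variances of the offered arms. An audit costs $O(At)$, but there are only $\widetilde O(\Gamma)$ audits. There are also $\widetilde O(\Gamma)$ refreshes, each involving $\widetilde O(\Gamma^2)$ nonzero weights. The main result of this section is that so few corrections suffice.

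**Theorem 1.** *There are random variables $\Delta_t\ge0$ and an event $\mathcal E$ of probability at least $1-T^{-2}$ with the following properties. On $\mathcal E$, for all $t\le T$ and $x\in\mathcal A_t$,*
$$\frac{\sigma_{t-1}(x)}{1+\varepsilon}\le\widetilde\sigma_{t-1}(x)\le(1+\varepsilon)\sigma_{t-1}(x),\qquad |\bar\mu_{t-1}(x)-\mu_{t-1}(x)|\le\varepsilon\sigma_{t-1}(x)+\Delta_t .$$
*The additive errors satisfy*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^T\Delta_t^2\Big]\le11\varepsilon^2\Gamma .$$
*On $\mathcal E$ we also have $|\mathcal S_T|=O(\varepsilon^{-2}\Gamma\log^2T)$. For fixed $\varepsilon$, the algorithm then uses $\widetilde O(T\Gamma+A)$ space and total time*
$$\widetilde O\big(TA\Gamma^2+\Gamma\min\{\Gamma^2,T\}^2\big).$$

**Computational complexity.** The second term is at most $\min\{\Gamma^5,T\Gamma^3\}$, which gives the comparisons in Section 1.1.

**Other acquisition functions.** The proof never uses that $x_t$ maximizes a UCB. The accuracy and size bounds hold for any rule that selects $x_t$ before $c_t$ is drawn.

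## 4 Regret Analysis

Theorem 1 transfers the bound (1) to the sketch.

**Theorem 2.** *With $\beta=(1+\varepsilon)(\beta_0+\varepsilon)$, audited BKB satisfies*
$$\mathrm{BR}_T\le(1+11\varepsilon)\sqrt{2T\Gamma\log_2(AT)}+2\sqrt\Gamma+1+\beta_0/T .$$

No tuning gives the original algorithm such a bound. Call an acquisition rule *monotone* if it maximizes a function of $(\widetilde\mu_{t-1}(x),\widetilde\sigma_{t-1}(x))$ that is strictly increasing in the first argument and nondecreasing in the second. The function may depend on the history. This covers expected improvement and UCB with arbitrary $\beta_t\ge0$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\bar q\ge6\log T$ and $C\le d\le\min\{\sqrt T,\,T/(100\bar q)\}$. There is a kernel with $\gamma_T\le Cd\bar q\log T$, and two deterministic sequences of arm sets with $A=2$, such that:*

*(a) on the first, BKB with any monotone rule has $\mathrm{BR}_T\ge cd\sqrt T$;*

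*(b) on the second, BKB with any UCB schedule $0\le\beta_t\le c\sqrt d$ has $\mathrm{BR}_T\ge cT$;*

*(c) on both, GP-UCB has $\mathrm{BR}_T\le C\sqrt{T(d+\log T)\log T}$.*

*Parts (a) and (b) also hold for the add-only variant.*

With the prescribed $\bar q=\Theta(\log T)$, part (a) is a lower bound of $\widetilde\Omega(\gamma_T\sqrt T)$. At $d=\sqrt T$, every monotone rule has linear regret, while GP-UCB and audited BKB have regret $\widetilde O(T^{3/4})$.

In part (b), take $d$ to be a large multiple of $\log T$. Then BKB with $\beta_t=\beta_0$ has linear regret, although $\gamma_T=O(\log^3T)$. The failure persists with oversampling $\bar q$ of order $T/\log T$.

Neither statement contradicts Calandriello et al. (2019). Their variance guarantee holds on these instances, and their regret guarantee is frequentist.

### 4.1 Proof sketch

**How the sketch becomes biased.** Suppose that a reward prompts the learner to pull a related arm, which also has a component in a new direction. If the dictionary keeps the second arm but not the first, the projection credits part of the first reward to the new direction. The learner follows favorable rewards, so this error has positive mean. Over $N$ independent repetitions the errors add up linearly, while the standard deviation grows as $\sqrt N$. An arm negatively correlated with all the new directions then looks too poor to try.

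**Why rare audits suffice.** The squared interpolation error at step $t$ is at most $p_t/q$ times the squared component of $w$ along $r_t(z_t)$. With probability $p_t$, that direction enters the dictionary, and directions entering at different steps are orthogonal. For a fixed $w$, Bessel's inequality would bound the expected total error by $\|w\|^2/q$. Here the target moves, but it is close to the martingale $\widehat w_t$. Jensen's inequality lets us replace that martingale by its final value, and $\mathbb E\|\widehat w_T\|^2\le\Gamma$.

## 5 Discussion

**Adaptivity bias.** For a fixed function, adaptive covariates can inflate confidence widths even without approximation (Lattimore, 2023). Under the prior, the exact posterior has no such problem. The bias in Theorem 3 is created entirely by the sketch.

**Fixed arm sets.** Our lower bound uses changing arm sets and a kernel built for the purpose. We do not know whether BKB attains the Bayesian rate on every fixed arm set.

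**Memory and constants.** Audited BKB stores the history, and its runtime bound is amortized. We have not optimized constants or logarithmic factors.

## Appendix A. Relaxing assumptions

**The scale.** Any noise variance can be normalized to one, after which $k(x,x)\le\kappa^2$ for some $\kappa$. The accuracy and dictionary bounds do not use $\kappa\le1$. That assumption enters only through (3) and the remainder terms in Appendix D, so a general $\kappa$ changes only constants in the runtime and regret.

**The arms.** We take $\mathcal X$ finite to keep the feature space finite dimensional. No bound depends on $|\mathcal X|$.

## Appendix B. Properties of the posterior mean

Let $\mathcal F_t$ be the history at the end of step $t$. Let $\mathcal G_t$ be the history just after $x_t$ is selected, excluding $y_t$ and $c_t$. Set $\ell_t=\log(1+\sigma_{t-1}^2(x_t))$. The determinant lemma and $\sigma_{t-1}\le1$ give
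$$\sum_{t\le T}\ell_t=\log\det\mathbf A_T\le\Gamma,\qquad\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\Gamma/\log2 .\tag{3}$$
We also use that $\mathbf A_t\preceq e^{\ell_t}\mathbf A_{t-1}$, and that $\mathbf B\mapsto\log\det(\mathbf I+\mathbf B)$ is subadditive on positive semidefinite matrices.

Gaussian conditioning gives
$$\widehat w_t-\widehat w_{t-1}=g_th_t,\qquad h_t=\frac{\mathbf A_{t-1}^{-1}\phi_t}{\sqrt{1+\sigma_{t-1}^2(x_t)}},$$
where $g_t$ is standard normal given $\mathcal G_t$. Since $x/(1+x)\le\log(1+x)$, we have $\|h_t\|_{\mathbf A_\tau}^2\le\ell_t$ for every $\tau<t$. In particular,
$$\mathbb E\|\widehat w_t\|^2\le\Gamma .\tag{4}$$

**Lemma 4.** *Fix $\tau\ge0$ and $V>0$. With probability at least $1-2e^{-L}$, every $t\ge\tau$ with $\sum_{\tau<s\le t}\ell_s\le V$ satisfies $\|\widehat w_t-\widehat w_\tau\|_{\mathbf A_\tau}\le\sqrt{2VL}$.*

*Proof.* We follow Pinelis (1994). The function $s\mapsto\cosh\sqrt s$ is convex, so in any Euclidean norm
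$$\cosh\|x+h\|+\cosh\|x-h\|\le2\cosh\|x\|\cosh\|h\|.$$
For standard normal $g$, it follows that $\mathbb E\cosh\|x+gh\|\le e^{\|h\|^2/2}\cosh\|x\|$. Therefore
$$\cosh\big(\theta\|\widehat w_t-\widehat w_\tau\|_{\mathbf A_\tau}\big)\exp\Big(-\frac{\theta^2}2\sum_{\tau<s\le t}\ell_s\Big)$$
is a nonnegative supermartingale starting at one. With $\theta=\sqrt{2L/V}$, a violation makes it exceed $e^L/2$. Ville's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 1

### C.1 Notation

Let $w_t$ be the reference vector at the end of step $t$. For the analysis, define $z_t$ at every step, audited or not. Let $d_t$ and $d_t'$ be the unit vectors along $r_t(x_t)$ and $r_t(z_t)$, taken to be zero when the residual is zero. These vectors and $p_t$ are $\mathcal G_t$-measurable.

Both vectors are orthogonal to the range of $\mathbf P_{t-1}$. When $c_t=1$, both lie in the range of $\mathbf P_t$. Hence
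$$\sum_tc_td_td_t^\top\preceq\mathbf I,\qquad\sum_tc_td_t'd_t'^\top\preceq\mathbf I .\tag{5}$$

We use two results from Tropp (2015).

- *Lieb's inequality.* For fixed symmetric $\mathbf H$ and random symmetric $\mathbf X$, we have $\mathbb E\operatorname{Tr}e^{\mathbf H+\mathbf X}\le\operatorname{Tr}e^{\mathbf H+\log\mathbb Ee^{\mathbf X}}$.
- *Matrix Bernstein.* Let $\mathbf X_s$ be independent, centered, symmetric $n\times n$ matrices with $\|\mathbf X_s\|\le R$ and $\|\sum\mathbb E\mathbf X_s^2\|\le R$. Then $\Pr(\|\sum\mathbf X_s\|>\zeta)\le2n\exp\big(-\zeta^2/(2R(1+\zeta/3))\big)$.

### C.2 Bounding the variance error

**Lemma 5.** *With probability at least $1-Te^{-L}$, we have $\|\boldsymbol\Phi_t(\mathbf I-\mathbf P_t)\|\le\varepsilon$ for all $t\le T$.*

*Proof.* Let $\mathbf X_t=(p_t/2-c_t)d_td_t^\top$ and $\mathbf Y=\sum_{t\le T}\mathbf X_t$. Then
$$\log\mathbb E[e^{\mathbf X_t}\mid\mathcal G_t]=\Big(\frac{p_t}2+\log\big(1-p_t(1-e^{-1})\big)\Big)d_td_t^\top\preceq0 .$$
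Applying Lieb's inequality at each step, with monotonicity of the trace exponential, gives $\mathbb E\operatorname{Tr}(e^{\mathbf Y}-\mathbf I)\le0$.

The matrix $\mathbf Y$ has rank at most $T$. So $T+\operatorname{Tr}(e^{\mathbf Y}-\mathbf I)$ is nonnegative, and it is at least $e^L$ if $\mathbf Y\not\preceq L\mathbf I$. By Markov's inequality and (5), with the stated probability,
$$\sum_tp_td_td_t^\top\preceq2(L+1)\mathbf I\preceq4L\mathbf I .$$

Now take $s\le t$. If $p_s=1$, then $(\mathbf I-\mathbf P_t)\phi_s=0$. Otherwise $(\mathbf I-\mathbf P_t)\phi_s=(\mathbf I-\mathbf P_t)r_s(x_s)$ and $\|r_s(x_s)\|^2\le p_s/q$. Thus $\|\boldsymbol\Phi_t(\mathbf I-\mathbf P_t)\|^2\le4L/q\le\varepsilon^2$. ∎

The norms $\|v\|_{\mathbf A_t}$ and $\|v\|_{\widetilde{\mathbf A}_t}$ are the lengths of $(v,\boldsymbol\Phi_tv)$ and $(v,\boldsymbol\Phi_t\mathbf P_tv)$. Both are at least $\|v\|$, and on the event of Lemma 5 they differ by at most $\varepsilon\|v\|$. Therefore
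$$(1+\varepsilon)^{-2}\mathbf A_t\preceq\widetilde{\mathbf A}_t\preceq(1+\varepsilon)^2\mathbf A_t .\tag{6}$$
This proves the variance bound. With (3) and $\varepsilon\le1/10$, it also gives
$$\sigma_{s-1}^2(x_s)\le1.21\,v_s,\qquad\sum_{s\le T}v_s\le2\Gamma .\tag{7}$$

### C.3 Bounding the number of audits

**Lemma 6.** *The number of audits $n=\sum_tc_t$ satisfies $\mathbb En\le5q\Gamma$ and $\Pr(n>12q\Gamma L)\le2e^{-L}$.*

*Proof.* Fix $t_0$ and consider the audited steps $t>t_0$. Give each the multiplicity $N_t=\lceil1/p_t\rceil$. Their total $N$ satisfies $\mathbb E[N\mid\mathcal F_{t_0}]\le2T$.

Build $\mathbf M=\mathbf I+q\sum N_t\phi(u_t)\phi(u_t)^\top$ by adding these steps in order. Before step $t$ is added, the matrix is the identity on the orthogonal complement of the range of $\mathbf P_{t-1}$. Its determinant therefore grows by a factor of at least $1+qN_t\|r_t(u_t)\|^2\ge2$.

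For an upper bound, use $1+qx\le(1+x)^q$ and split the $N$ points into groups of at most $T$. Subadditivity gives
$$\log2\sum_{t>t_0}c_t\le\log\det\mathbf M\le q\Gamma\lceil N/T\rceil .$$
Hence $\mathbb E[\sum_{t>t_0}c_t\mid\mathcal F_{t_0}]\le3q\Gamma/\log2\le5q\Gamma$ for every $t_0$. Successive conditioning now yields
$$\mathbb En^j\le j!\sum_{t_1\le\dots\le t_j}\mathbb E[c_{t_1}\cdots c_{t_j}]\le j!\,(1+5q\Gamma)^j\le j!\,(6q\Gamma)^j .$$
So $\mathbb Ee^{n/(12q\Gamma)}\le2$, and Markov's inequality gives the tail bound. ∎

### C.4 Event decomposition

Let $\mathbf E_t=\sum_{s\in I_t}(\omega_s-1)\phi_s\phi_s^\top$, with the weights drawn at step $t$. Define $\mathcal E$ as the intersection of four events.

1. The event of Lemma 5 holds, and $n\le12q\Gamma L$.
2. The conclusion of Lemma 4 holds for all $0\le\tau<T$ and both $V\in\{\Gamma,\,1.21/q\}$.
3. $-\zeta\mathbf A_t\preceq\mathbf E_t\preceq\zeta\mathbf A_t$ for all $t$.
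4. At most $5LQ\Gamma$ nonzero weights are drawn in total.

For the third event, condition on the history just before the weights of step $t$ are drawn. This history determines whether the first inequality of (7) holds for all $s\le t$. Suppose it does, and put $\psi_s=\mathbf A_t^{-1/2}\phi_s$. Then $\|\psi_s\|^2\le1.21v_s$ and $\sum_s\psi_s\psi_s^\top\preceq\mathbf I$.

The matrices $(\omega_s-1)\psi_s\psi_s^\top$ vanish when $\pi_s=1$. They satisfy the hypotheses of matrix Bernstein with $R=1.21/Q$, in a space of dimension at most $T$. The failure probability at step $t$ is at most $2Te^{-Q\zeta^2/3}=2Te^{-L}$.

For the fourth event, let $Z$ count the nonzero draws and let $\Pi$ be the sum of the probabilities of all draws. Successive conditioning gives $\mathbb Ee^{Z-2\Pi}\le1$, so $Z\le2\Pi+L$ except with probability $e^{-L}$. Each index lies in at most $1+\log_2T\le L$ intervals $I_t$. Thus (7) gives $\Pi\le2LQ\Gamma$.

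Adding the failure probabilities,
$$\Pr(\mathcal E^c)\le(T+2+4T+2T^2+1)e^{-L}\le T^{-2}.$$
On $\mathcal E$ we have $|\mathcal S_T|\le3n\le36q\Gamma L$.

### C.5 Bounding the error of the reference vector

**Lemma 7.** *On $\mathcal E$, we have $\|w_t-\widehat w_t\|_{\mathbf A_t}\le\varepsilon$ for all $t$.*

*Proof.* By Lemma 4, $\|\widehat w_t-\widehat w_s\|_{\mathbf A_s}\le D$ for all $s\le t$. In particular $\|\widehat w_t\|\le D$. The normal equations show that $\widetilde w_t$ is the closest point to $\widehat w_t$ in the range of $\mathbf P_t$, in the norm of $\mathbf A_t$. Hence
$$\|\widetilde w_t-\widehat w_t\|_{\mathbf A_t}\le\|(\mathbf I-\mathbf P_t)\widehat w_t\|_{\mathbf A_t}\le\sqrt{1+\varepsilon^2}\,D\le1.01D .\tag{8}$$

*At a refresh.* The binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $L$ intervals $I_{t_j}$. The anchors and weights in $I_{t_j}$ were last set at step $t_j$. So (2) is the iteration $w\leftarrow w+\widetilde{\mathbf A}_t^{-1}(b'-\mathbf Bw)$, with
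$$\mathbf B=\mathbf A_t+\sum_j\mathbf E_{t_j},\qquad b'=\mathbf A_t\widehat w_t+\sum_j\mathbf E_{t_j}\widetilde w_{t_j}.$$
Its residual at the exact solution is
$$\varrho=b'-\mathbf B\widehat w_t=\sum_j\mathbf E_{t_j}(\widetilde w_{t_j}-\widehat w_t).$$
Since $\mathbf A_t^{-1}\preceq\mathbf A_{t_j}^{-1}$, the third event and (8) give
$$\|\varrho\|_{\mathbf A_t^{-1}}\le\zeta\sum_j\|\widetilde w_{t_j}-\widehat w_t\|_{\mathbf A_{t_j}}\le2.01\,L\zeta D=2.01\,\varepsilon/32 .$$

Let $\mathbf G=\mathbf A_t^{1/2}\widetilde{\mathbf A}_t^{-1}\mathbf A_t^{1/2}$ and $\mathbf H=\mathbf A_t^{-1/2}\mathbf B\mathbf A_t^{-1/2}$. We have $\|\mathbf G-\mathbf I\|\le0.21$ by (6), and $\|\mathbf H-\mathbf I\|\le L\zeta\le0.1$. Thus $\|\mathbf I-\mathbf{GH}\|\le1/3$.

The error $\xi=\mathbf A_t^{1/2}(w-\widehat w_t)$ evolves as $\xi\leftarrow(\mathbf I-\mathbf{GH})\xi+\mathbf G\mathbf A_t^{-1/2}\varrho$. After $J=\lceil\log(9D/\varepsilon)\rceil$ iterations,
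$$\|\xi\|\le3^{-J}\cdot1.01D+\tfrac32\cdot1.21\cdot2.01\,\varepsilon/32\le\varepsilon/4 .$$

*Between refreshes.* Let $\tau\le t$ be the last refresh, or $\tau=0$ if there is none. Then $w_t=w_\tau$ and $\|w_\tau-\widehat w_\tau\|_{\mathbf A_\tau}\le\varepsilon/4$. The refresh rule and (7) give $\sum_{\tau<s\le t}\ell_s\le1.21/q$. By Lemma 4,
$$\|\widehat w_t-\widehat w_\tau\|_{\mathbf A_\tau}\le\sqrt{2.42L/q}\le\varepsilon/4.$$
Finally $\mathbf A_t\preceq e^{1.21/q}\mathbf A_\tau\preceq4\mathbf A_\tau$, which proves the claim. ∎

### C.6 Bounding the interpolation error

Set $\Delta_t=\mathbf 1\{p_t<1\}\,|\langle w_{t-1},r_t(z_t)\rangle|$. For $x\in\mathcal A_t$,
$$\bar\mu_{t-1}(x)-\mu_{t-1}(x)=\langle w_{t-1}-\widehat w_{t-1},\phi(x)\rangle-\mathbf 1\{p_t<1\}\langle w_{t-1},r_t(x)\rangle .$$
Lemma 7 and the choice of $z_t$ give the pointwise bound of Theorem 1.

If $p_t<1$, then $\|r_t(z_t)\|^2\le p_t/q$. On $\mathcal E$, Lemma 7 therefore implies
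$$\Delta_t^2\le\frac{2p_t}q\big(\langle\widehat w_{t-1},d_t'\rangle^2+\varepsilon^2\big).$$
Given $\mathcal G_t$, the coin $c_t$ is independent of $w_\star$. Hence $\mathbb E[\widehat w_T\mid\mathcal G_t,c_t]=\widehat w_{t-1}$. Jensen's inequality, (5) and (4) give
$$\mathbb E\sum_tp_t\langle\widehat w_{t-1},d_t'\rangle^2=\mathbb E\sum_tc_t\langle\widehat w_{t-1},d_t'\rangle^2\le\mathbb E\sum_tc_t\langle\widehat w_T,d_t'\rangle^2\le\mathbb E\|\widehat w_T\|^2\le\Gamma .$$
Also $\mathbb E\sum_tp_t=\mathbb En\le5q\Gamma$. We conclude that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_t\Delta_t^2\Big]\le2\Gamma/q+10\varepsilon^2\Gamma\le11\varepsilon^2\Gamma .$$

### C.7 Bounding the runtime

Work on $\mathcal E$ with $\varepsilon$ fixed, and let $m=1+|\mathcal S_T|=\widetilde O(\Gamma)$. Let $W$ be the set of arms that have so far entered the dictionary or received a nonzero weight. Its final size is $M=\widetilde O(\min\{\Gamma^2,T\})$.

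*The sketch.* Maintain an orthonormal basis of the dictionary span through a Cholesky factor, skipping dependent points. Store the coordinates of all pulled arms, the coordinates of $\mathbf P_t\boldsymbol\Phi_t^\top\mathbf y_t$, and the inverse of $\widetilde{\mathbf A}_t$ on the span. A new observation costs $O(m^2)$ by a rank-one update. A new basis vector costs $O(Tm)$ by a bordering update. Scores cost $O(Am^2)$ per step, and anchors cost $O(Tm^2+TLm)$ in total.

*The vector $b$.* Maintain $\langle b,\phi(z)\rangle$ for all $z\in W$. Coefficients of $b$ change at most $TL$ times, at cost $O(M)$ each. A new element of $W$ costs $O(T)$. The total is $\widetilde O(T\Gamma^2)$.

*Refreshes.* By (7) there are at most $2q\Gamma$ refreshes. Every iterate of (2) is a combination of $b$ and $\phi(W)$, so evaluating it on $W$ costs $O(M^2)$. Applying $\widetilde{\mathbf A}_t^{-1}$ changes only the component in the dictionary span, and also costs $O(M^2)$. Saving the coefficients of the result costs $O(T)$. The total is $\widetilde O(\Gamma M^2+\Gamma T)$.

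*Audits.* Each audit costs $O(AT)$, for a total of $\widetilde O(AT\Gamma)$. This includes all steps with $p_t=1$. Refreshes and audits also supply the values of $w$ on the dictionary, which determine $\mathbf Pw$.

These costs sum to the stated runtime. Computing kernel entries on demand, the space is $O(Tm+A)$. ∎

## Appendix D. Proof of Theorem 2

As in Russo and Van Roy (2014), we compare with the exact UCB. Let
$$U_t=\max_{x\in\mathcal A_t}\big(\mu_{t-1}(x)+\beta_0\sigma_{t-1}(x)\big)-\mu_{t-1}(x_t).$$
Given $\mathcal G_t$, each $f(x)$ has law $\mathcal N(\mu_{t-1}(x),\sigma_{t-1}^2(x))$. Its expected excess over its UCB is at most $e^{-\beta_0^2/2}=1/(AT)$. Summing over arms and steps,
$$\mathrm{BR}_T\le1+\mathbb E\sum_tU_t .$$
For GP-UCB we have $U_t=\beta_0\sigma_{t-1}(x_t)$, so (3) and Cauchy–Schwarz give (1). This argument needs $\Gamma$ to bound $\log\det\mathbf A_T$ only along sequences that can be pulled.

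For audited BKB, on $\mathcal E$ and for every $x\in\mathcal A_t$,
$$\mu_{t-1}(x)+\beta_0\sigma_{t-1}(x)\le\bar\mu_{t-1}(x)+\beta\widetilde\sigma_{t-1}(x)+\Delta_t\le\bar\mu_{t-1}(x_t)+\beta\widetilde\sigma_{t-1}(x_t)+\Delta_t .$$
Applying Theorem 1 at $x_t$ and using $\beta_0\ge1$,
$$U_t\le\big(\varepsilon+(1+\varepsilon)\beta\big)\sigma_{t-1}(x_t)+2\Delta_t\le(1+5\varepsilon)\beta_0\sigma_{t-1}(x_t)+2\Delta_t .$$
By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_tU_t\Big]\le(1+5\varepsilon)\beta_0\sqrt{T\Gamma/\log2}+2\varepsilon\sqrt{11T\Gamma}\le(1+11\varepsilon)\beta_0\sqrt{T\Gamma/\log2}.$$
On $\mathcal E^c$ we use $U_t\le\beta_0+2\|\widehat w_{t-1}\|$. By (4) and $\Pr(\mathcal E^c)\le T^{-2}$, these terms contribute at most $\beta_0/T+2\sqrt\Gamma$. ∎

## Appendix E. Proof of Theorem 3

### E.1 The instance

Arms are vectors in a Euclidean unit ball, and the kernel is linear. Set
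$$\delta=\frac1{6\bar q},\quad N=\lceil d/\delta\rceil,\quad n_0=\lceil T/4\rceil,\quad \rho=\sqrt{d/T},\quad \alpha=\rho\sqrt d/180 .$$
Taking $C$ large makes $T$ large and $\delta$ small. All implicit constants below are absolute.

Take orthonormal vectors $\mathbf h$, $(\mathbf g_j,\mathbf e_j,\mathbf u_j)_{j\le N}$ and $(\mathbf o_t)_{t\le T}$, and let $\mathbf v=-N^{-1/2}\sum_j\mathbf u_j$. There are three phases.

1. For $n_0$ steps, offer only $\mathbf h$.
2. For each $j\le N$, use three steps, called block $j$. Offer only $3\sqrt\delta\,\mathbf g_j$, then only $\sqrt\delta(\mathbf g_j+\mathbf e_j)$, then the two arms $\sqrt\delta\big(\mathbf u_j\pm(\mathbf g_j+\mathbf e_j)\big)$.
3. At each remaining step, offer the decoy $2\rho\,\mathbf o_t$ and an arm $x^\circ$. For part (a), $x^\circ=\alpha\mathbf h+\rho\mathbf v$. For part (b), $x^\circ=\mathbf v$.

Since $3N\le0.18T+3$, the third phase lasts at least $T/2$ steps.

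The arms other than the decoys span $3N+1$ dimensions. By subadditivity,
$$2\gamma_T\le(3N+1)\log(1+T)+4d=O(d\bar q\log T).$$
Along any sequence that can be pulled, $\log\det\mathbf A_T\le2\log(1+T)+14\delta N+4d=O(d+\log T)$. Part (c) now follows from (1).

For (a) and (b), consider an auxiliary run that always pulls the decoy in the third phase. Couple it to the real run through the same function, noise and uniform sampling variables. In the auxiliary run, $\mathbf P_t$ and $\widetilde{\mathbf A}_t$ are block diagonal with respect to $\mathbf h$, the $N$ triples and the decoys.

### E.2 Bounding the bias

**Lemma 8.** *In the auxiliary run, fix $t\ge n_0+3N$. The variables $X_j=\widetilde\mu_t(\mathbf u_j)/\sqrt\delta$ are independent, have sub-Gaussian norm $O(1)$, and satisfy $\mathbb EX_j\ge1/30$.*

*Proof.* Drop the index $j$. Call the three pulled arms $\phi_1,\phi_2,\phi_3$ and their rewards $y_1,y_2,y_3$. Let $s\in\{\pm1\}$ be the sign chosen in $\phi_3$.

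*The dictionary.* The squared norms of the arms are $9\delta$, $2\delta$ and $3\delta$. Hence $\mathbf I\preceq\widetilde{\mathbf A}\preceq(1+14\delta)\mathbf I$ on the block at all times. Whenever they are sampled, $\phi_1$ is kept with probability one, $\phi_2$ with probability at most $1/3$, and $\phi_3$ with probability at least $1/2-O(\delta)$.

The reflection $\mathbf u\mapsto-\mathbf u$ fixes $\phi_1$ and $\phi_2$. It maps each candidate for $\phi_3$ to the negative of the other. So the sampling probabilities do not depend on $s$, and are functions only of the time and the block's earlier inclusion indicators. These indicators are therefore independent of $f$ and the noise. We condition on them.

*The choice.* Before the third pull, $\mathbf u$ is orthogonal to all pulled arms. The two candidates have equal sketched variance, and their sketched means are $\pm\sqrt\delta\,\widetilde\mu(\mathbf g+\mathbf e)$. Every monotone rule thus chooses $s=\operatorname{sign}\widetilde\mu(\mathbf g+\mathbf e)$. At that moment,
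$$\widetilde\mu(\mathbf g+\mathbf e)=\sqrt\delta\big[(3+O(\delta))\,y_1+(\nu+O(\delta))\,y_2\big].$$
Here $\nu=2$ if $\phi_2$ is in the dictionary and $\nu=1$ otherwise. The coefficients are deterministic given the indicators.

The pair $(y_1,y_2)$ is centered Gaussian with covariance $\mathbf I+O(\delta)$. For jointly Gaussian centered $Z$ and $Y$,
$$\mathbb E[Y\operatorname{sign}Z]=\sqrt{2/\pi}\,\operatorname{Cov}(Y,Z)/\sqrt{\operatorname{Var}Z}.$$
Therefore, given the indicators,
$$\mathbb E[sy_2]=\sqrt{\frac2\pi}\frac{\nu}{\sqrt{9+\nu^2}}+O(\delta)\ge\frac14,\qquad \mathbb E[y_3]=\sqrt\delta\,\mathbb E[sf(\mathbf g+\mathbf e)]=O(\sqrt\delta).$$

*The mean.* Since $\|\widetilde{\mathbf A}_t^{-1}-\mathbf I\|\le14\delta$ on the block,
$$X=\delta^{-1/2}\sum_{i=1}^3y_i\langle\mathbf P_t\mathbf u,\phi_i\rangle+O\Big(\delta\sum_i|y_i|\Big).$$
There are three cases.

| Dictionary at time $t$ | $\mathbf P_t\mathbf u$ | Main term of $X$ |
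|---|---|---|
| $\phi_3$ absent | $0$ | $0$ |
| $\phi_2$ and $\phi_3$ present | $\mathbf u$ | $y_3$ |
| $\phi_3$ present, $\phi_2$ absent | $(\mathbf u+s\mathbf e)/2$ | $sy_2/2+y_3$ |

In both variants of BKB, the last case has probability at least $\frac23\cdot\frac12-O(\delta)$. Averaging over the indicators gives $\mathbb EX\ge1/24-O(\sqrt\delta)\ge1/30$.

Each $X_j$ depends only on its own block's coordinates of $w_\star$, noise and sampling variables. This proves independence. Finally, $|X|\le3\sum_i|y_i|$ is bounded by a constant times a sum of six absolute values of standard Gaussians. ∎

By Hoeffding's inequality, $\sum_jX_j\ge N/60$ except with probability $e^{-\Omega(N)}$. Since $N\ge36d\log T$, a union bound shows that, with probability at least $0.995$,
$$\widetilde\mu_t(\mathbf v)\le-\sqrt{N\delta}/60\le-\sqrt d/60\qquad\text{for all }t\ge n_0+3N.\tag{9}$$

### E.3 Bounding the regret

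We always have $\widetilde\sigma_t^2(\mathbf h)\ge1/(1+n_0)$ in the auxiliary run. So at any step $t\ge n_0$, all copies of $\mathbf h$ are discarded with probability at most $e^{-\bar q/2}\le T^{-3}$. In the add-only variant this never happens.

Let $G$ be the event that, in the auxiliary run, (9) holds, $\mathbf h\in\mathcal S_t$ for all $t\ge n_0$, and $\sum_{t\le n_0}\eta_t<n_0$. Then $\Pr(G)\ge0.99$. A newly offered decoy has sketched mean $0$ and sketched variance $4\rho^2$.

**Part (a).** On $G\cap\{f(\mathbf h)\le2\}$, throughout the third phase,
$$\widetilde\mu_t(\mathbf h)=\frac{n_0f(\mathbf h)+\sum_{s\le n_0}\eta_s}{1+n_0}<3.$$
Consequently
$$\widetilde\mu_t(x^\circ)<3\alpha-\rho\sqrt d/60=0,\qquad \widetilde\sigma_t^2(x^\circ)\le\frac{\alpha^2}{1+n_0}+\rho^2\le2\rho^2 .$$
Every monotone rule prefers the decoy. By induction, the real and auxiliary runs coincide on this event.

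At each step of the third phase, the regret is therefore at least $\alpha$ on
$$G\cap\{1\le f(\mathbf h)\le2,\ f(\mathbf v)\ge0,\ f(\mathbf o_t)\le0\}.$$
This event has probability at least $0.135/4-0.01\ge0.02$. Instantaneous regret is nonnegative, so $\mathrm{BR}_T\ge0.01\,\alpha T=d\sqrt T/18000$.

**Part (b).** Take $c<1/60$. On $G$, the score of $\mathbf v$ is at most $-\sqrt d/60+\beta_t<0$, while the decoy's score is nonnegative. The two runs again coincide.

At each step of the third phase, the regret is at least one on $G\cap\{f(\mathbf v)\ge1,\ f(\mathbf o_t)\le0\}$. This event has probability at least $0.06$. Hence $\mathrm{BR}_T\ge0.03\,T$. ∎
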